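\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sv}{\mathsf{v}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{FIFO-MADE: Exploration via a Recent Buffer\\ Can Require Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exploration method MADE rewards an agent for going where it has not been recently. Its convergence proof defines ``recently'' by a geometric mixture of past policies, while its implementation uses a first-in-first-out (FIFO) buffer. We ask whether the two are interchangeable and find an exponential separation. For a smooth concave objective and planning error $\epsilon_p$, a geometric mixture with memory $W$ has limiting error $O(1/W+\epsilon_p)$. We prove that the worst-case limiting error of a FIFO buffer of $W$ policies is $\Theta(1/\log\min\{W,1/\epsilon_p\})$. Even with exact planning and no ties, the buffer can come arbitrarily close to the optimum and then leave it forever. With arbitrarily small planning error, the same loss occurs for MADE's own bonus in an MDP with polylogarithmically many states. The repair needs no extra memory: weighting the same $W$ entries by a linear ramp restores the error $O(1/W+\epsilon_p)$.
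\end{abstract}

\section{Introduction}

One approach to exploration in reinforcement learning (RL) is to maximize a concave function of the visitation density \citep{hazan2019}. The gradient of this function serves as a reward, and a planner repeatedly responds to it. MADE \citep{zhang2021} follows this approach. Its bonus is inversely proportional to the square root of a product of two densities: the average over all past policies, and a mixture that favors recent ones.

In the analysis of MADE, the weights of the second mixture decay geometrically. This makes the algorithm a Frank--Wolfe method with a constant step. In its experiments, the mixture is estimated from a buffer of the most recent data, and Remark~1 of \citet{zhang2021} suggests such a truncation, with or without priorities. The substitution looks harmless. A buffer of length $W$ and a geometric mixture with rate $1/W$ both move by $O(1/W)$ per iteration, and both forget on the same time scale.

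The difference is that a FIFO buffer forgets each entry at a fixed age. A region becomes novel again exactly $W$ iterations after it was visited, so the agent may keep chasing what it has just forgotten. It is not clear that the resulting error even vanishes as $W$ grows. We determine this error up to constants, through the following contributions.

\paragraph{1. The worst-case error of a FIFO buffer} For smooth concave objectives of unit curvature, the worst-case limiting error is
\[
\Theta\left(\frac{1}{\log\min\{W,1/\epsilon_p\}}\right).
\]
Thus a FIFO buffer does converge uniformly, with no dependence on dimension. But guaranteeing accuracy $\epsilon$ takes a buffer of length $\exp(\Theta(1/\epsilon))$ \emph{and} a planner accurate to $\exp(-\Theta(1/\epsilon))$. To our knowledge, neither the upper nor the lower bound was known.

\paragraph{2. Instability of the optimum} The loss does not require a bad initialization or bad tie-breaking. We construct an exact run with unique best responses that first converges and then drifts away. We also show that MADE itself, with its adaptive policy cover and any positive planning error, can drift away from a reward-optimal policy.

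\paragraph{3. A repair by tapering} If the weights in the buffer decrease linearly with age, the guarantee of the geometric mixture is recovered up to a constant factor.

\section{Background}

\paragraph{Markov decision processes.} We consider finite MDPs with discount $\gamma$, rewards $r(s,a)\in[0,1]$, and action sets that may depend on the state. A policy $\pi$ has visitation density $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ and return $J(d^\pi)=\ip{r}{d^\pi}/(1-\gamma)$. These densities form a polytope of Euclidean diameter at most $\sqrt2$.

\paragraph{The MADE objective.} Let the policy cover $\rho^k_{\rm cov}$ be the average density of the policies used before iteration $k$. For a temperature $\tau>0$ and a smoothing parameter $\lambda>0$, MADE maximizes
\begin{equation}\label{eq:made}
L_k(d)=J(d)+\tau\sum_{s,a}\sqrt{\frac{d(s,a)+\lambda}{\rho^k_{\rm cov}(s,a)+\lambda}}.
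\end{equation}
We call the gradient of the second term the \emph{bonus}. We hold $\tau$ fixed, as the deep RL experiments of \citet{zhang2021} do. Their theorem lets $\tau$ decay to zero, in which case the objective becomes linear and the form of the memory eventually stops mattering.

\paragraph{Smooth concave problems.} An \emph{instance} consists of a compact convex set $\cK$ of diameter at most $D$ in a Euclidean space, and a $C^2$ function $L$ with $-\beta I\preceq\nabla^2L\preceq0$ on $\cK$. Its \emph{curvature} is $\kappa=\beta D^2$. For a fixed cover, \eqref{eq:made} is an instance with $\kappa=\tau/(2\lambda^2)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

\section{Replacing the policy mixture by a buffer}

\subsection{Exploration with a weighted buffer}

Algorithm~\ref{alg} covers both kinds of memory. In an MDP, $v_k$ is the density of the $k$th policy, and line~4 is approximate planning with reward $(1-\gamma)g_k$. The buffer holds exact densities, so none of the effects below is due to sampling.

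\begin{algorithm}[h]
\caption{Policy computation with a weighted buffer}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} weights $w_1,w_2,\ldots\ge0$ with sum $1$, error $\epsilon_p\ge0$, initial entries $v_{-1},v_{-2},\ldots\in\cK$.
\For{$k=0,1,\dots$}
\State Form $x_k=\sum_{i\ge1}w_iv_{k-i}$ and $g_k=\nabla L(x_k)$.
\State Choose $v_k\in\cK$ with $\ip{g_k}{v_k}\ge\max_{v\in\cK}\ip{g_k}{v}-\epsilon_p$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence allowed by the algorithm, and its error is $\Delta_k=\max_{\cK}L-L(x_k)$. The geometric mixture has $w_i=W^{-1}(1-1/W)^{i-1}$. For it, the argument of \citet{hazan2019} gives $\limsup_k\Delta_k\lesssim\kappa/W+\epsilon_p$. The \emph{FIFO buffer} has $w_1=\dots=w_W=1/W$.

\subsection{The error of a FIFO buffer}

Our main result gives matching bounds. Upper bounds are proved in Appendix~\ref{app:upper} and lower bounds in Appendix~\ref{app:lower}.

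\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg} with a FIFO buffer of length $W$.
\begin{enumerate}[(i)]
\item Let $\delta=\max\{1/W,\ \epsilon_p/\kappa,\ W/K\}\le1/2$. For every instance and every run,
\[
\Delta_K\le\frac{C\kappa}{\log(1/\delta)}.
\]
\item For all $W\ge C$ and $0\le\epsilon_p\le1/C$, some quadratic instance with $\kappa=1$ has a run with
\[
\Delta_k\ge\frac{c}{\log\min\{W,1/\epsilon_p\}}\qquad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

\paragraph{Where the logarithm comes from.} Informally, let the agent sweep a ring of states once in slightly more than $W$ iterations. The buffer then covers everything except a short arc just ahead of the agent, and the bonus draws the agent into that arc. One ring cannot sustain this motion, because the best response jumps to the middle of the arc and starts to close it. Now couple the ring to faster rings, one for each dyadic time scale. A jump of any size is penalized by the ring of the matching scale. The $\log W$ rings together hold open an arc of relative length about $1/\log W$. The upper bound shows that every run with persistent error must spend variance across these scales, and the total variance is bounded.

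The run in part (ii) starts from a prepared buffer and may use ties. Neither is necessary.

\begin{theorem}\label{thm:exact}
For all $W\ge C$ and $\epsilon>0$ there is an instance with $\kappa=1$, given by a polynomial on a polytope of dimension $O(\log W)$, with the following property. With $\epsilon_p=0$ and the FIFO buffer filled with copies of one suitable point, Algorithm~\ref{alg} has exactly one run. It satisfies
\[
\Delta_{2W}\le\epsilon\qquad\text{and}\qquad\liminf_{k\to\infty}\Delta_k\ge\frac{c}{\log W}.
\]
\end{theorem}

\subsection{Restoring the rate by tapering}

The problem disappears if every entry loses a fixed fraction of its weight, or more, at every iteration.

\begin{theorem}\label{thm:taper}
If $\eta\in[0,1]$ and $w_{i+1}\le(1-\eta)w_i$ for all $i$, then every run satisfies
\begin{equation}\label{eq:step}
\Delta_{k+1}\le(1-\eta)\Delta_k+w_1\epsilon_p+\kappa w_1^2/2.
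\end{equation}
In particular, the \emph{tapered buffer} $w_i=\frac{2(W+1-i)}{W(W+1)}$, $1\le i\le W$, gives
\[
\Delta_k\le e^{-k/W}\Delta_0+2\epsilon_p+2\kappa/W.
\]
\end{theorem}

\begin{remark}\label{rem:cover}
For MADE, use $L_k$ in place of $L$ in line~3 and in the definition of $\Delta_k$. The cover moves by $O(1/k)$ per iteration, and $L_k$ and its gradient are Lipschitz in the cover. A late block of any fixed length is therefore a run for a frozen objective with planning error $\epsilon_p+o(1)$. Hence the bounds on $\limsup_k\Delta_k$ from Theorems~\ref{thm:main}(i) and~\ref{thm:taper} also hold with the adaptive cover.
\end{remark}

\section{A tabular example}

The instances above use objectives chosen for the lower bound. One might hope that the square root in \eqref{eq:made}, or the permanent memory in the policy cover, protects MADE. The next theorem shows that they do not. Its MDP has a single decision state, followed by rings of absorbing states.

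\begin{theorem}\label{thm:made}
For all $W\ge C$ and $0<\epsilon_p\le1/C$ there is an MDP with $\gamma=1/2$, with $S\le C\log^2(1/\epsilon_p)$ states, and with at most $\epsilon_p^{-5}$ actions per state, for which the following holds. Take the objective \eqref{eq:made} with $\tau=2\lambda=1/(S-1)$ and the adaptive cover. There is a FIFO run, initialized with a single reward-optimal policy, such that $\Delta_0\le\epsilon_p$ and, for all large $k$,
\[
\min\{\Delta_k,\ J(x_0)-J(x_k)\}\ge\frac{c}{\log\min\{W,1/\epsilon_p\}}.
\]
In the same MDP, every run with the tapered buffer has $\limsup_k\Delta_k\le2\epsilon_p+4S/W$.
\end{theorem}

For $\epsilon_p=1/W$, the two errors are $\Omega(1/\log W)$ and $O(\log^2W/W)$. The bounds on the size of the MDP do not involve $W$. So for a fixed planning error, the loss persists even when the buffer is arbitrarily longer than the number of state-action pairs.

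\section{Related work}

\paragraph{Exploration via concave objectives.} \citet{hazan2019} analyze the method of \citet{frank1956} on visitation densities, and \citet{zhang2021} extend this analysis to their adaptive objective. Both proofs use the recursion $x_{k+1}=(1-\eta)x_k+\eta v_k$, which a FIFO buffer does not satisfy. Theorem~\ref{thm:taper} is a short extension of their argument. The other three theorems need different methods.

\paragraph{Cyclic block methods.} A FIFO run is a cyclic block Frank--Wolfe method with full steps, applied to $L((v_1+\dots+v_W)/W)$. The analysis of \citet{beck2015} uses diminishing or adaptive steps and does not cover this case. \citet{sun2021} show that cyclic coordinate descent on $n$ variables can be slower than its randomized version by a factor of order $n^2$. Logarithmic losses due to a cyclic order appear in the analysis of Gauss--Seidel type methods by \citet{oswald1994}. Those methods still converge to the optimum, and the losses concern their speed. Our separation concerns the limiting error and is exponential.

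\paragraph{Bounded recall.} It is known that a flat window can fail against an adversary. \citet{zap2008} shows this for better-reply dynamics and \citet{schneider2024} for mean-based online learners, while \citet{schlag2009} obtain guarantees by gradually forgetting the past. In Theorems~\ref{thm:main} and~\ref{thm:exact} the rewards come from one fixed concave function, and the error does vanish with the window length. The idea that a degenerate memory kernel can sustain oscillations is also classical for delay equations \citep{levin1964}.

\paragraph{Replay in RL.} \citet{korniak2026} study recency-weighted replay empirically, including truncated geometric weights. \citet{peng2026} study a trade-off between variance and staleness in the length of a replay window. In those works the buffer supplies training data. Here it defines the reward, which creates the feedback that we analyze.

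\section{Discussion}

A FIFO buffer is a consistent substitute for MADE's geometric mixture, but in the worst case an exponentially expensive one. A linear taper removes this cost. Our lower bounds are asymptotic worst-case statements with very small constants, and they do not predict failure on any particular benchmark. Theorem~\ref{thm:made} also lets the planner use its arbitrarily small error adversarially. We leave open whether MADE's own bonus is unstable under exact planning, whether polylogarithmically many actions suffice, and whether the dependence on $K/W$ in Theorem~\ref{thm:main}(i) is tight.

\appendix

\section{Convergence analysis of Algorithm~\ref{alg}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:taper}}

We have $x_{k+1}-x_k=\sum_i(w_i-w_{i+1})(v_k-v_{k-i})$, a vector of norm at most $w_1D$. Each number $\ip{g_k}{v_k-v_{k-i}}+\epsilon_p$ is nonnegative, and $w_i-w_{i+1}\ge\eta w_i$. Hence
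\[
\ip{g_k}{x_{k+1}-x_k}+w_1\epsilon_p\ge\eta\big(\ip{g_k}{v_k-x_k}+\epsilon_p\big)\ge\eta\Delta_k,
\]
where the last step uses concavity. Smoothness gives \eqref{eq:step}. For the tapered buffer, take $\eta=1/W$, note that $w_1\le2/W$, and iterate. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Rescale so that $\beta=D=1$, and let $x^\star$ be a maximizer. For $k\ge W$, concavity and the planning guarantees at times $k-i$ give
\begin{equation}\label{eq:gap}
\Delta_k\le\frac1W\sum_{i=1}^W\ip{g_k}{x^\star-v_{k-i}}\le\frac1W\sum_{i=1}^W\|g_k-g_{k-i}\|+\epsilon_p\le2.
\end{equation}
We may therefore assume that $\delta$ is below a small absolute constant. The same reasoning gives $|\ip{g_k}{v_i-v_j}|\le2$ for all $i,j,k\ge0$.

Let $T=W\lfloor\delta^{-1/2}\rfloor$ and $\sigma=W/T\in[\sqrt\delta,2\sqrt\delta]$. Then $K-T\ge W$. Smoothness gives
\[
\ip{g_k}{v_k-v_{k-W}}\le W\big(L(x_{k+1})-L(x_k)\big)+\frac1{2W}.
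\]
By telescoping and \eqref{eq:gap}, the left side has average at most $3\sigma$ over the block $K-T\le k<K$.

From now on, extend $g,v,x$ periodically from this block, and write $\E$ for the average over one period. An average of bounded terms involving shifts by at most $W$ changes by $O(\sigma)$ under this extension. Define
\[
G(m)=\E\ip{g_k}{v_k-v_{k+m}},\qquad Q(m)=\E\|g_{k+m}-g_k\|^2.
\]
The planning guarantee and the preceding paragraph show that
\begin{equation}\label{eq:G}
G(m)\ge-\epsilon_p\ \text{ for all }m,\qquad G(0)=0,\qquad G(-W)\le C\sigma.
\end{equation}

\paragraph{One time scale.} Let $1\le m\le W$. We have $g_k-g_{k+m}=H(x_{k+m}-x_k)$, where $H$ is an average of $-\nabla^2L$. Since $H^2\preceq H$,
\[
Q(m)\le\E\ip{g_k-g_{k+m}}{x_{k+m}-x_k}.
\]
Replace $x_k$ by the periodic average $\tilde x_k=W^{-1}\sum_{i=1}^Wv_{k-i}$. The two differ at no more than $W$ indices per period, so this costs $O(\sigma)$. The right side becomes $\E\ip{g_k}{\tilde x_{k+m}+\tilde x_{k-m}-2\tilde x_k}$. Moreover,
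\[
W\,\E\ip{g_k}{\tilde x_{k+i+1}-\tilde x_{k+i}}=G(i-W)-G(i).
\]
Telescoping, and using $|G|\le G+2\epsilon_p$, we obtain
\begin{equation}\label{eq:QG}
Q(m)\le\frac1W\sum_{|i|\le m}\big(G(i)+G(i-W)\big)+O(\sigma).
\end{equation}

For nonzero $\omega\in(2\pi/T)\mathbb Z\cap(-\pi,\pi]$, put $\sg_\omega=\|\E\,g_ke^{-\ii\omega k}\|$ and $\sv_\omega=\|\E\,v_ke^{-\ii\omega k}\|$. Parseval's identity gives $\sum_\omega\sv_\omega^2\le1$. It also gives, for every integer $b$ and $1\le i\le m$,
\[
G(b+i)+G(b-i)-2G(b)=\E\ip{g_{k+i}-g_k}{v_{k+b+i}-v_{k+b}}\le4\sum_\omega\sg_\omega\sv_\omega\min\{1,m|\omega|\}^2.
\]
Apply this with $b=0$ and $b=-W$. By \eqref{eq:G} and \eqref{eq:QG},
\[
\sum_\omega\sg_\omega^2|e^{\ii\omega m}-1|^2=Q(m)\le\frac{8m}W\sum_\omega\sg_\omega\sv_\omega\min\{1,m|\omega|\}^2+C\sigma.
\]
The right side increases with $m$, so it also bounds the average of $Q(1),\dots,Q(m)$.

Next, $m^{-1}\sum_{l=1}^m|e^{\ii\omega l}-1|^2\gtrsim\min\{1,m|\omega|\}^2$. Indeed, the term with index $l^\star=\min\{m,\lfloor\pi/|\omega|\rfloor\}$ has at least this order. That term is at most six times the average, by the triangle inequality applied to $l^\star=l+(l^\star-l)$. Therefore
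\begin{equation}\label{eq:scale}
\sum_\omega\sg_\omega^2\min\{1,m|\omega|\}^2\lesssim\frac mW\sum_\omega\sg_\omega\sv_\omega\min\{1,m|\omega|\}^2+\sigma.
\end{equation}

\paragraph{Summing over time scales.} Let $n=\lfloor\log_4(1/\sigma)\rfloor$, so that $2^n\le W$, and let $p_j=n+1-j$. Take $m=\lfloor2^{-j}W\rfloor$ in \eqref{eq:scale}, multiply by $p_j4^j$, and sum over $0\le j\le n$. Since $\sigma\sum_jp_j4^j\lesssim1$, we get
\[
\mathcal E:=\sum_\omega\sg_\omega^2A(W|\omega|)\lesssim\sum_\omega\sg_\omega\sv_\omega B(W|\omega|)+1,
\]
where
\[
A(\Omega)=\sum_{j=0}^np_j\min\{2^j,\Omega\}^2,\qquad B(\Omega)=\sum_{j=0}^np_j2^{-j}\min\{2^j,\Omega\}^2.
\]
We claim that $B^2\le128A$. If $2^l\le\Omega<2^{l+1}$ with $0\le l\le n$, then
\[
A(\Omega)\ge4^l\sum_{j\ge l}p_j\ge\frac{4^lp_l^2}{2},\qquad
B(\Omega)\le\sum_{j\le l}p_j2^j+4^{l+1}p_l\sum_{j>l}2^{-j}\le8p_l2^l.
\]
Both functions are constant for $\Omega\ge2^n$ and proportional to $\Omega^2$ for $\Omega\le1$, which proves the claim.

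Cauchy--Schwarz now gives $\mathcal E\lesssim\sqrt{\mathcal E}+1$, so $\mathcal E\lesssim1$. As $A(\Omega)\ge\frac12n^2\min\{1,\Omega\}^2$, it follows that $Q(m)\lesssim n^{-2}$ for all $1\le m\le W$.

\paragraph{The last iterate.} Return to the original run. By \eqref{eq:gap}, the average of $\Delta_k$ over the block is $O(1/n+\sigma)$. By \eqref{eq:step} with $\eta=0$, the error grows by at most $2\delta/W$ per iteration, hence by at most $2\sqrt\delta$ over the block. Thus $\Delta_K\lesssim1/n+\sqrt\delta\lesssim1/\log(1/\delta)$. \qed

\section{Lower bound constructions}\label{app:lower}

All three lower bounds use one periodic sequence. Let $n$ exceed a large absolute constant, and let $W\ge2^{n+6}$. Set
\[
q=10^6n,\qquad\phi=\frac{2\pi}q,\qquad\omega_0=\frac{2\pi-\phi}W,\qquad\omega_j=\omega_0+\frac{\pi2^j}W\quad(1\le j\le n).
\]
For $0\le j\le n$ we have $W\omega_j\equiv-\phi\pmod{2\pi}$ and
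\begin{equation}\label{eq:freq}
\pi2^j\le W\omega_j\le2\pi2^j,\qquad2^j\le W\sin(\omega_j/2)\le\pi2^j.
\end{equation}
Let $\mu_0=1/2$ and $\mu_1=\dots=\mu_n=1/(2n)$. Give $\mathbb C^{n+1}$ the real inner product $\ip xy=\sum_j\mu_j\re(x_jy_j^*)$. The unit vectors $u_k=(e^{\ii\omega_jk})_{j=0}^n$ have period $qW$. Summing a geometric series, their buffer average $\bar u_k=W^{-1}\sum_{i=1}^Wu_{k-i}$ has coordinates
\[
\bar u_{k,j}=-\alpha_je^{\ii(\omega_j(k-1/2)+\phi/2)},\qquad\alpha_j=\frac{\sin(\phi/2)}{W\sin(\omega_j/2)}.
\]
The following proposition says that $u_k$ is, exactly or nearly, a best response to $-\bar u_k$. We use it first and prove it in Appendix~\ref{app:prop}.

\begin{prop}\label{prop}
For $h_0,\dots,h_n\in[1,2]$ and $m\in\mathbb Z$, let
\[
\Gamma(m)=-\sum_j\mu_jh_j\re(\bar u_{k,j}u_{k+m,j}^*)=\sum_j\mu_jh_j\alpha_j\cos\big(\omega_j(m+\tfrac12)-\tfrac\phi2\big).
\]
\begin{enumerate}[(i)]
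\item Every term of $\Gamma(0)$ is positive, and $c/n\le\Gamma(0)\le1$.
\item $\Gamma(m)\le\Gamma(0)+2^{-n}$ for all $m$.
\item If $W<2^{n+7}$, then $\Gamma(m)\le\Gamma(0)$, with equality only if $m\equiv0$ or $m\equiv-W-1\pmod{qW}$.
\end{enumerate}
\end{prop}

In each application we take
\begin{equation}\label{eq:n}
n=\min\big\{\lfloor\log_2W\rfloor-6,\ \lceil\log_2(2/\epsilon_p)\rceil\big\},\qquad\text{so that}\qquad\Gamma(m)\le\Gamma(0)+\epsilon_p/2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Take all $h_j=1$. Let $\cK\subset\mathbb C^{n+1}\times\mathbb R$ be the convex hull of the points $(u_l,0)$ and the point $(0,\Gamma(0))$. Let $L(x,r)=(r-\|x\|^2/2)/4$. We may take $D=2$ and $\beta=1/4$.

Set $v_k=(u_k,0)$ for all $k\in\mathbb Z$. The inner product of $g_k$ with $(u_{k+m},0)$ is $\Gamma(m)/4$, and with $(0,\Gamma(0))$ it is $\Gamma(0)/4$. By \eqref{eq:n}, this sequence is a run. Finally $L(x_k)\le0$, while $L(0,\Gamma(0))=\Gamma(0)/4\gtrsim1/n$. \qed

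\subsection{Proof of Theorem~\ref{thm:exact}}

Take all $h_j=1$ and write $\Gamma_0=\Gamma(0)$. Here $W<2^{n+7}$. We let the amplitude of $u_k$ grow slowly, and add coordinates that break the tie in Proposition~\ref{prop}(iii) and fix the first $W$ steps. Three positive parameters $a_0,\varepsilon,\eta$ will be chosen sufficiently small, in this order. In this proof only, constants in $O(\cdot)$ may depend on $W$.

\paragraph{The amplitude.} Let $a_k=\min\{1,a_0+\eta k\}$, where $T=(1-a_0)/\eta\ge2W$ is an integer. The numbers $b_i=-\ip{u_0}{u_i}/(W\Gamma_0)$, $1\le i\le W$, sum to $1$. Put $\theta_m=\sum_ib_i\min\{i,m\}$ and $\theta=\theta_W$. For $0\le m\le W$,
\[
\theta_m=m-\sum_{i<m}b_i(m-i)=m+\frac{\|u_1+\dots+u_m\|^2-m}{2W\Gamma_0}\ge0,
\]
because $2W\Gamma_0\ge1$. For larger $m$ we have $\theta_m=\theta$.

For $k\ge W$, define $\hat a_k=\sum_ib_ia_{k-i}+\eta\theta$. Direct substitution gives $\hat a_k=a_k$ if $k\le T$, and $\hat a_k=1+\eta\theta_{k-T}\ge1$ if $k\ge T$. Set $\psi(a)=\Gamma_0(a^2/2-\eta\theta a)$. Then
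\begin{equation}\label{eq:amp}
-\Big\langle\frac1W\sum_{i=1}^Wa_{k-i}u_{k-i},\,au_k\Big\rangle-\psi(a)=\Gamma_0\big(a\hat a_k-a^2/2\big)
\end{equation}
is uniquely maximized over $a\in[0,1]$ at $a=a_k$.

\paragraph{The tie-breaker.} The points $\bar u_{k,0}\in\mathbb C=\mathbb R^2$ form a finite set, and each determines $u_{k,0}$. By interpolation, some real polynomial has gradient $u_{k,0}$ at $\bar u_{k,0}$ for every $k$. Subtract $M|z|^2$, with $M$ large, to obtain a polynomial $\chi$ that is concave on the unit disc. The inner product of $\nabla\chi(\bar u_{k,0})$ with $u_{k+m,0}$ is
\[
H(m)=\cos(\omega_0m)+2M\alpha_0\cos\big(\omega_0(m+\tfrac12)-\tfrac\phi2\big).
\]
Since $0<\omega_0<\phi$, we have $H(0)-H(-W-1)=1-\cos(\phi-\omega_0)>0$.

\paragraph{The instance.} For $k\ge0$ let $v_k=(a_ku_k,\ u_{k,0},\ y_k,\ r_k-\psi(a_k))$, where
\[
y_k=\frac{\min\{k,W\}}{4W^2},\qquad r_k=\frac1{4W^2}\sum_{0\le p<\min\{k,W\}}\Big(1-\frac{p+1/2}W\Big).
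\]
For $k<0$ let $v_k=(0,0,1,-1)$. The sequence is eventually periodic, so its convex hull $\cK$ is a polytope. Define
\[
L(x,z,y,r)=r-\tfrac12\|x\|^2-\tfrac12y^2+\varepsilon\chi(z).
\]
For small parameters we may take $\beta=1$ and $D^2=13$. Dividing $L$ by $13$ at the end gives $\kappa=1$.

\paragraph{The run is forced.} Suppose the run has followed this sequence before time $k$. We show that $v_k$ is the unique maximizer of the score $\ip{g_k}{\cdot}$ among the points that generate $\cK$.

Let $\bar y_k$ be the $y$-coordinate of the buffer average. For $l\ge0$, the score of $v_l$ contains the clock term
\[
r_l-\bar y_ky_l=\frac1{4W^2}\sum_{0\le p<\min\{l,W\}}\Big(1-\bar y_k-\frac{p+1/2}W\Big).
\]
The number $1-\bar y_k$ lies within $1/(4W)$ of $\min\{k,W\}/W$. So the clock term is maximal exactly when $\min\{l,W\}=\min\{k,W\}$, with a margin of at least $1/(16W^3)$, and its maximum is nonnegative.

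If $k<W$, the rest of the score is at most $O(a_0+\varepsilon+\eta)$ for every $l\ge0$, and at least $-O(a_0+\varepsilon+\eta)$ for $l=k$. So $v_k$ beats every other $v_l$ with $l\ge0$.

Now let $k\ge W$ and $l=k+m\ge0$. The clock does not favor $l$ over $k$. If $m\equiv0\pmod{qW}$, then \eqref{eq:amp} shows that $v_k$ beats $v_l$ unless $a_l=a_k$, in which case $v_l=v_k$. For other $m$, the first component of the buffer average is $a_k\bar u_k+O(\eta)$, so
\[
\ip{g_k}{v_k-v_l}\ge\frac{\Gamma_0}2(a_k-a_l)^2+a_ka_l\big(\Gamma_0-\Gamma(m)\big)+\varepsilon\big(H(0)-H(m)\big)-O(\eta).
\]
If $m\equiv-W-1$, the first two terms are nonnegative and the third is a positive multiple of $\varepsilon$. For each of the finitely many remaining residues, the second term is at least a positive multiple of $a_0^2$. Choosing $\varepsilon$ and then $\eta$ small makes all these differences positive.

Finally, the initial point has score at most $-1$. The score of $v_k$ is at least $-O(a_0+\varepsilon+\eta)$ for every $k\ge0$, since the maximum in \eqref{eq:amp} is nonnegative. This completes the induction.

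\paragraph{The error.} At time $2W$, the point $v_{2W}$ and all buffer entries have the same clock term and amplitude $a_0+O(\eta)$. Hence
\[
\Delta_{2W}\le\ip{g_{2W}}{v_{2W}-x_{2W}}=O(a_0+\varepsilon+\eta)\le\epsilon.
\]
For $k\ge T+W$ all entries have amplitude $1$, so
\[
\Delta_k\ge L(v_W)-L(x_k)\ge\psi(1)-O(a_0+\varepsilon+\eta)\ge\Gamma_0/3\ge c/\log W.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:made}}

Let $\xi=c_0\epsilon_p$ for a sufficiently small absolute constant $c_0$. Put $M=\lceil\log_2(1/\xi)\rceil$, $N=2nM$, $\tau=1/N$ and $\lambda=1/(2N)$.

\paragraph{States and bonuses.} There is an initial state $s_0$ and there are $N$ absorbing leaves, each with one action and reward zero. The leaves form $2n$ rings, each indexed by the $M$th roots of unity $\zeta$. There are $n$ rings of type $0$ and one ring of each type $j=1,\dots,n$. Each action at $s_0$ has a label $z\in\mathbb C^{n+1}$ with $\|z\|_\infty\le1$. It leads to leaf $\zeta$ of a ring of type $j$ with probability $(1+\re(z_j\zeta^*))/N$.

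Every density puts mass $1/2$ on $s_0$ and $1/2$ on the leaves. If the buffer and the cover have mean labels $y$ and $y'$, the bonus at such a leaf is
\begin{equation}\label{eq:leaf}
\tfrac12\big(1+\tfrac12\re(y_j\zeta^*)\big)^{-1/2}\big(1+\tfrac12\re(y'_j\zeta^*)\big)^{-1/2}.
\end{equation}
This is $O(1)$-Lipschitz in $y$ and $y'$ in the maximum norm.

For $\zeta$ uniform on the whole unit circle, the binomial series gives
\[
\E_\zeta\Big[\re(z_j\zeta^*)\big(1+\tfrac12\re(y_j\zeta^*)\big)^{-1/2}\Big]=-\tfrac18h(|y_j|)\re(y_jz_j^*),
\]
where
\[
h(t)=8\sum_{p\text{ odd}}\binom{2p}p8^{-p}\,\E_\zeta\big[(\re\zeta)^{p+1}\big]\,t^{p-1}.
\]
The function $h$ is increasing, with $h(0)=1$ and $h(1)\le2\sum_{p\text{ odd}}2^{-p}<2$. Averaging over the $M$th roots of unity is exact for the terms of the binomial series with $p\le M-2$, so it changes the expectation by $O(2^{-M})$. Thus, when $\|y'\|_\infty=O(\xi)$, the leaves contribute to the planning value of an action labeled $z$ a constant plus
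\begin{equation}\label{eq:score}
-\frac1{32}\sum_j\mu_jh(|y_j|)\re(y_jz_j^*)+O(\xi).
\end{equation}

\paragraph{Actions and rewards.} For $a\in[0,1]$, let $\Gamma_a$ be the function in Proposition~\ref{prop} with $h_j=h(a\alpha_j)$. Define
\[
\psi(b)=\int_0^ba\,\Gamma_a(0)\,da,\qquad 0\le b\le1.
\]
By Proposition~\ref{prop}(i), $\psi$ is convex and $1$-Lipschitz, takes values in $[0,1]$, and has $\psi(1)\gtrsim1/n$. By \eqref{eq:n} and convexity, for all $a,b\in[0,1]$ and all $m$,
\begin{equation}\label{eq:br}
ab\,\Gamma_a(m)-\psi(b)\le a^2\Gamma_a(0)-\psi(a)+\epsilon_p/2.
\end{equation}

The point $bu_l$ is an $O(2^n)$-Lipschitz function of $l/W\in[0,q]$ in the maximum norm. So the set $\{bu_l:b\in[0,1],\,l\in\mathbb Z\}$ contains a $\xi$-net that includes $0$ and has size $O(q2^n/\xi^2)$. For each net point $z$, create $R=\lceil N/\xi\rceil$ actions with label $z$ and reward $(1-\psi(\|z\|_\infty))/32$. Since $2^n\le4/\epsilon_p$, the MDP has the stated size.

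\paragraph{The run.} Let $T=\lceil W/\xi\rceil$. Set $a_k=0$ for $k\le0$ and $a_k=\min\{1,k/T\}$ for $k>0$. Let $\pi_k$ be uniform over the $R$ actions whose label is a chosen net point nearest to $a_ku_k$. The initial policy has label $0$ and is reward-optimal.

The buffer has mean label $a_k\bar u_k+O(\xi)$. The cover has mean label $O(\xi)$. Indeed, by \eqref{eq:freq} the sum of $e^{\ii\omega_jl}$ over any interval has modulus at most $W$, so summation by parts gives
\[
\frac1{k+1}\Big\|\sum_{l=-1}^{k-1}a_lu_l\Big\|_\infty\le\frac{Wa_k}{k+1}\le\frac WT\le\xi.
\]
The buffer and the cover each give mass at most $1/(2R)\le\xi\lambda$ to every action at $s_0$. So the bonus of every such action is $1+O(\xi)$.

By \eqref{eq:score}, the planning value at time $k$ of an action labeled $bu_{k+m}$ is therefore a constant plus
\[
\tfrac1{32}\big(a_kb\,\Gamma_{a_k}(m)-\psi(b)\big)+O(\xi).
\]
Rounding the label $a_ku_k$ to the net costs a further $O(\xi)$. By \eqref{eq:br}, $\pi_k$ is optimal to within $\epsilon_p/64+O(\xi)\le\epsilon_p$. So the densities of these policies form a run.

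\paragraph{The error.} Evaluate the bonus of $L_k$ at the initial density $x_0$. It is $1+O(\xi)$ at $s_0$ and, by \eqref{eq:leaf}, $1/2+O(\xi)$ at the leaves. Concavity then gives, for every density $d$,
\[
L_k(d)-L_k(x_0)\le J(d)-J(x_0)+O(\xi).
\]
At $k=0$ this shows $\Delta_0=O(\xi)\le\epsilon_p$. For $k\ge T+W$ we have $J(x_0)-J(x_k)=\psi(1)/32+O(\xi)$, and taking $d=x_k$ gives $\Delta_k\ge\psi(1)/32-O(\xi)$. Both quantities are at least $c/n$, since $\xi\le4\cdot2^{-n}$ and $n$ is large. The claim for the tapered buffer follows from Theorem~\ref{thm:taper} and Remark~\ref{rem:cover} with $\kappa=2N$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

At $m=0$ every cosine is at least $1/2$. Together with \eqref{eq:freq}, this gives $\sin(\phi/2)/(4\pi)\le\Gamma(0)\le2\sin(\phi/2)$, which proves (i).

For the other claims, put
\[
c_j=\frac{2\pi n\mu_jh_j}{W\sin(\omega_j/2)},\qquad Z(s)=\sum_{j=0}^nc_je^{\ii\omega_js},\qquad F(s,\vartheta)=\re\big(e^{-\ii\vartheta}Z(s)\big).
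\]
By \eqref{eq:freq}, $c_0\in[n,8n]$ and $c_j\in[2^{-j},8\cdot2^{-j}]$ for $j\ge1$. Hence
\begin{equation}\label{eq:Z}
n\le Z(0)\le16n,\qquad|Z(s)-Z(0)|\le101\,n|s|/W.
\end{equation}
Write $m+1/2=\ell W+s$ with $\ell\in\mathbb Z$ and $|s|\le W/2$. Then
\[
\Gamma(m)=\frac{\sin(\phi/2)}{2\pi n}F(s,\vartheta),\qquad\vartheta=(\ell+\tfrac12)\phi.
\]
Since $F(-s,-\vartheta)=F(s,\vartheta)$, it suffices to treat $s>0$. We compare $F(s,\vartheta)$ with $F^\star=F(1/2,\phi/2)$, which corresponds to $m=0$. Let $t=s/W$, and recall that $n\phi=2\pi\cdot10^{-6}$.

\paragraph{Large shifts: $t\ge\phi/400$.} Since $t\le1/2$ and $n$ is large, there is $1\le j\le n$ with $1/2<2^jt\le1$. The phases of terms $0$ and $j$ of $Z(s)$ differ by $\pi2^jt\in(\pi/2,\pi]$. Their sum has modulus at most $(c_0^2+c_j^2)^{1/2}\le c_0+c_j/2$. As $c_j\ge t$,
\[
F(s,\vartheta)\le|Z(s)|\le Z(0)-\phi/800.
\]
On the other hand, \eqref{eq:Z} gives $F^\star\ge Z(0)-2n\phi^2-51n/W>Z(0)-\phi/800$ for large $n$. So $F(s,\vartheta)<F^\star$.

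\paragraph{Small shifts: $t<\phi/400$.} Now \eqref{eq:Z} gives $|Z(s)/Z(0)-1|\le0.26\phi$, so $|\arg Z(s)|<\phi/2$. The maximum of $F(s,\cdot)$ over $(\mathbb Z+1/2)\phi$ is thus
\[
\cos(\phi/2)\re Z(s)+\sin(\phi/2)\,|\im Z(s)|.
\]
For $s=1/2$ we have $\im Z(s)>0$. The maximum is then $F^\star$, and it is attained only at $\vartheta\equiv\phi/2\pmod{2\pi}$. This pair $(s,\vartheta)$ and its negative correspond to $m\equiv0$ and $m\equiv-W-1\pmod{qW}$.

For $s\ge3/2$ we claim that
\begin{equation}\label{eq:drop}
\re Z(1/2)-\re Z(s)=\sum_{l=0}^nc_l\big(\cos(\omega_l/2)-\cos(\omega_ls)\big)\ge t\min\{1/8,\,2^nt\}.
\end{equation}
Let $j\le n$ be the largest index with $2^jt\le1/2$. Terms with $l\le j$ are nonnegative because $\omega_ls\le\pi$. On $[0,\pi]$, concavity of the sine gives
\[
\cos(y/3)-\cos y=2\sin(2y/3)\sin(y/3)\ge(y/\pi)^2.
\]
So term $j$ is at least $2^jt^2$. If $j=n$, this proves \eqref{eq:drop}. If $j<n$, then $2^jt>1/4$, so term $j$ is at least $t/4$ and $t>2^{-n-1}$. The terms with $l>j$ sum to at least
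\[
-\sum_{l=1}^nc_l\omega_l^2/8\ge-8\pi^22^n/W^2\ge-t/8,
\]
using $W\ge2^{n+6}$. This proves \eqref{eq:drop} in the remaining case.

By \eqref{eq:Z}, $\tan(\phi/2)|\im Z(s)|\le101n\phi t\le10^{-3}t$. Combining this with \eqref{eq:drop},
\[
F(s,\vartheta)-F^\star\le\cos(\phi/2)\,t\,\big(10^{-3}-\min\{1/8,\,2^nt\}\big).
\]
The right side is negative when $2^nt>10^{-3}$ and at most $2^{-n}$ otherwise, which gives (ii). If $W<2^{n+7}$, then $2^nt>2^{-7}>10^{-3}$ for every $s\ge3/2$, which gives (iii). \qed

\end{document}
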